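# A Sharp Limit on Distributed Tolls that Weakly Enforce Optimality in Nonatomic Multi-channel Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pricing for uplink association and power control in a network with one base station per channel and a multiclass continuum of mobiles. Singh, Kumar and Sundaresan showed that marginal tolls weakly enforce optimality in this model: a minimum power association is an equilibrium, but worse equilibria may exist. We determine how bad these can be when all gains lie within a factor $\kappa$ of each other. In the worst case over network sizes and loads, the price of anarchy of marginal tolls is $(4/9+o(1))\kappa^{2/3}$ as $\kappa\to\infty$. No distributed mechanism that weakly enforces optimality in every network is asymptotically better. Here "distributed" means that a mobile may use all its own gains, and the loads and gains on all links in use, but not the gains on other mobiles' idle links. The bad networks operate near saturation. Without weak enforcement, a price of anarchy of $O(\sqrt\kappa)$ is achievable.

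## I. Introduction

In a single channel cellular uplink, mobiles that greedily choose base stations (BSs) and powers reach the minimum power solution (Yates [2], Hanly [3]). This fails when the BSs use different channels. Singh, Kumar & Sundaresan [1] modeled the multichannel problem as a congestion game and proposed marginal tolls, which are virtual charges that the mobiles add to their powers when comparing BSs.

For a continuum of mobiles, they proved that every system optimal profile is a Nash equilibrium (NE) of the tolled game. They also proved that all NEs are optimal if the mobiles are collocated, and gave an example with a suboptimal NE otherwise [1, Section V-A]. Their bound on the price of anarchy, $(1+\sqrt\kappa)/2$ with $\kappa=h_{\max}/h_{\min}$, is for a single class without tolls [1, Appendix B]. This leaves two questions. How much power can marginal tolls waste when the mobiles are not collocated? Can another distributed mechanism keep the optimum as an equilibrium and waste less?

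We answer both questions, including the leading constant. The table lists our bounds for a continuum of mobiles, in the worst case over all numbers of BSs, classes and loads. The $o(1)$ terms refer to $\kappa\to\infty$.

| Mechanism | Price of anarchy | Proposition |
|---|---|---|
| Any distributed mechanism that weakly enforces optimality | at least $(4/9-o(1))\kappa^{2/3}$ | 3.2 |
| Marginal tolls | $(4/9+o(1))\kappa^{2/3}$ | 4.1 |
| No tolls | between $\kappa/4$ and $\kappa$ | 5.1 |
| A distributed mechanism that gives up weak enforcement | at most $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ | 5.2 |

The first two rows are the main result. The lower bound assumes no continuity, monotonicity or symmetry of the mechanism, and it allows the BSs to share everything they know about the links in use. The last two rows are elementary and serve for comparison.

Section II gives the model and reviews earlier work. Section III proves the lower bound and Section IV the matching upper bound. Section V contains the two comparisons, and Section VI concludes.

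## II. Preliminaries

### A. System Model

We use the nonatomic model of [1, Section IV]. There are $N$ BSs, each on its own channel, and finitely many classes of mobiles. Class $l$ has mass $M_l$ and target SINR density $\gamma_l$, and so offers the load $w_l=\gamma_lM_l>0$. The total load $W=\sum_l w_l$ satisfies $W<N$.

The gain $h_{lj}$ from class $l$ to BS $j$ is an arbitrary number in $[h_{\min},h_{\max}]$. We call $\kappa=h_{\max}/h_{\min}$ the *spread*, and
$$g_{lj}=h_{\max}/h_{lj}\in[1,\kappa]$$
the *loss* of the link. We write $\mathbf g_l=(g_{l1},\dots,g_{lN})$.

A *profile* $\mathbf x$ assigns loads $x_{lj}\ge0$ such that $\sum_jx_{lj}=w_l$ for every class and $m_j:=\sum_lx_{lj}<1$ for every BS. Define
$$r_j=1-m_j,\qquad A_j=\sum_l g_{lj}x_{lj},\qquad \lambda_j=A_j/r_j^2 .$$
We call $r_j$ the *spare capacity* of BS $j$.

Let $\sigma^2$ be the noise power, and measure power in units of $\sigma^2/h_{\max}$. At BS $j$, class $l$ needs power $g_{lj}/r_j$ per unit load [1, Proposition 4.1]. The total power is
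$$C(\mathbf x)=\sum_j \frac{A_j}{r_j}=\sum_j r_j\lambda_j . \tag{1}$$
Since $A_j\ge m_j$, Jensen's inequality gives
$$C(\mathbf x)\ge\sum_j\frac{m_j}{1-m_j}\ge\frac{W}{1-W/N}. \tag{2}$$
In particular $1/r_j\le1+C(\mathbf x)$ for all $j$, so $C$ attains its minimum $C^*$. The minimizers are called *system optimal*.

### B. Toll Mechanisms

The *state* of a profile is $\mu=(\mu_1,\dots,\mu_N)$, where $\mu_j$ is the measure that puts mass $x_{lj}$ at the point $g_{lj}$ for each $l$. The state records the loads and gains on all links in use.

**Definition 2.1.** A *distributed mechanism* $P$ specifies, for each $N$ and $\kappa$, arbitrary real functions $P_j(\mathbf g,\mu)$, $1\le j\le N$. The value $P_j(\mathbf g,\mu)$ is the cost, power plus toll, that a mobile with loss vector $\mathbf g$ perceives at BS $j$.

A profile with state $\mu$ is a *NE under $P$* if $x_{lj}>0$ implies $P_j(\mathbf g_l,\mu)\le P_k(\mathbf g_l,\mu)$ for all $k\ne j$. The NE is *strict* if all these inequalities are strict.

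**Definition 2.2.** A mechanism *weakly enforces* optimality if, in every network, at least one system optimal profile is a NE. Its *price of anarchy* $\mathrm{PoA}_P(\kappa)$ is the supremum of $C(\mathbf x)/C^*$ over all networks with losses in $[1,\kappa]$ and all their NEs $\mathbf x$ under $P$.

The *marginal tolls* of [1] charge $\lambda_j$ per unit load at BS $j$. The perceived cost is then
$$\bar c_{lj}=\frac{g_{lj}}{r_j}+\lambda_j=\frac{\partial C}{\partial x_{lj}} . \tag{3}$$
This mechanism is distributed, and the first order conditions show that it weakly enforces optimality.

**Remark 2.1.** Definition 2.1 withholds from a mobile the gains on other mobiles' idle links. Some restriction of this kind is necessary, because a planner who knows the whole network can compute an optimum and impose it. Our lower bound networks can all be given one common SINR target, so letting $P$ depend on the targets would not help.

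### C. Earlier Work on Pricing

Marginal tolls make equilibria optimal when the total cost is convex (Beckmann et al. [4], Dafermos [5]). With several classes the total cost can be nonconvex. Engelson & Lindberg [6] noted that marginal pricing can then have several equilibria. Bodas et al. [7] study such tolls for parallel servers with heterogeneous customers.

The closest quantitative result that we know is due to Lazar & Pedarsani [8]. For road traffic with mixed autonomy and degree of asymmetry $k$, they use a saddle point of the total cost to prove the lower bound $k/(2\sqrt k-1)$ for marginal tolls. Their costs differ from (1). Our bad equilibria are strict local minima, our bound is matched from above, and it applies to all weakly enforcing distributed mechanisms.

For atomic congestion games, Paccagnan et al. [9] compute the price of anarchy of marginal tolls and of optimal local tolls. Ramaswamy et al. [10] show a conflict between the quality of the best and the worst equilibria in coverage games. Brown & Marden [11] show that requiring tolls never to do harm leads to generalized marginal tolls. Proposition 3.1 is in the spirit of the last two works.

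## III. A Lower Bound for Weakly Enforcing Mechanisms

### A. Equilibria that Cannot Be Removed

The state of a strict NE under marginal tolls also arises as the unique optimum of a second network. A mobile cannot tell which of the two networks it is in, so a weakly enforcing mechanism must leave it where it is. The next result makes this precise.

**Proposition 3.1.** *Let $\mathbf x$ be a strict NE under marginal tolls in which every link in use has loss less than $\kappa$. Then $\mathbf x$ is a NE under every distributed mechanism that weakly enforces optimality.*

*Proof:* Let $P$ be such a mechanism, and let $\mu,m_j,r_j,A_j,\lambda_j$ refer to $\mathbf x$. By strictness, each class $l$ uses a single BS $j(l)$. The two hypotheses on $\mathbf x$ allow us to choose a number $\ell$ with
$$\max_l\bar c_{l,j(l)}<\ell<\min_j\left(\kappa/r_j+\lambda_j\right).$$
Put $\tau_j=r_j(\ell-\lambda_j)$. Then $0<\tau_j<\kappa$, and there is a $\delta>0$ such that
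$$g_{l,j(l)}\le\tau_{j(l)}-\delta\ \text{ for all } l,\qquad \kappa\ge\tau_j+\delta\ \text{ for all } j. \tag{4}$$

Fix a class $i$ and a number $\eta\in(0,w_i)$. Form a second network in two steps.

1. Split off load $\eta$ from class $i$ to form a new class $0$ with loss vector $\mathbf g_i$.
2. For every class $l\ne0$, including the rest of class $i$, raise the losses to all BSs other than $j(l)$ to $\kappa$.

Denote the new losses by $g'_{lj}$. Set $j(0)=j(i)$, and let $\mathbf x'$ be the profile that assigns each class $l$ to $j(l)$. Its state is $\mu$. It is a strict NE under marginal tolls, and the finitely many inequalities expressing this do not depend on $\eta$. We claim that, for small $\eta$, it is the only system optimal profile of the second network.

Let $\mathbf y$ be a profile of the second network with $C(\mathbf y)\le C(\mathbf x')=C(\mathbf x)$. Let $m_j+d_j$ be its load on BS $j$, so that $\sum_jd_j=0$. Then
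$$C(\mathbf y)=\sum_j\frac{A_j+\tau_jd_j}{r_j-d_j}+\sum_{l,j}\frac{(g'_{lj}-\tau_j)(y_{lj}-x'_{lj})}{r_j-d_j}. \tag{5}$$
The $j$th term of the first sum equals $(A_j+\tau_jr_j)/(r_j-d_j)-\tau_j$. It is convex in $d_j$ and has derivative $\ell$ at $d_j=0$. Hence the first sum is at least $C(\mathbf x)+\ell\sum_jd_j=C(\mathbf x)$.

In the second sum we have $1\le1/(r_j-d_j)\le1+C(\mathbf x)$. By (4), each term with $l\ne0$ is at least $\delta|y_{lj}-x'_{lj}|$. The terms with $l=0$ add up to at least $-2\kappa\eta(1+C(\mathbf x))$. Therefore
$$\delta\sum_{l\ne0}\sum_j|y_{lj}-x'_{lj}|\le2\kappa\eta\,(1+C(\mathbf x)).$$
Class $0$ has load $\eta$, so $\mathbf y$ is within distance $O(\eta)$ of $\mathbf x'$, with a constant independent of $\mathbf y$ and $\eta$.

For small $\eta$, the strict inequalities $\bar c_{lk}>\bar c_{l,j(l)}$, $k\ne j(l)$, thus hold along the whole segment from $\mathbf x'$ to $\mathbf y$. By (3), the derivative of $C$ along this segment is
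$$\sum_l\sum_{k\ne j(l)}y_{lk}\,\big(\bar c_{lk}-\bar c_{l,j(l)}\big).$$
This is positive unless $\mathbf y=\mathbf x'$, and the claim follows.

By weak enforcement, $\mathbf x'$ is a NE under $P$. The equilibrium condition for class $0$ reads $P_{j(i)}(\mathbf g_i,\mu)\le P_k(\mathbf g_i,\mu)$ for all $k$. This is also the equilibrium condition for class $i$ at $\mathbf x$, and $i$ was arbitrary. ∎

### B. An Inefficient Strict Equilibrium

We arrange the classes in a cycle. Rotating all of them by one BS saves much power, while every small change costs power.

**Lemma 3.1.** *Let $n\ge1$, $N=n+1$, $a_1,\dots,a_n\ge1$ and $a_N=1$. Put $\pi_0=0$, $\pi_j=a_1+\dots+a_j$ and $G=\pi_N+1$. Suppose that $G\le\kappa$ and that $a_j\pi_j<\kappa$ for $j\le n$. Then every distributed mechanism $P$ that weakly enforces optimality satisfies*
$$\mathrm{PoA}_P(\kappa)\ge\left(\frac{\pi_N}{n+\sqrt G}\right)^2,$$
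*already on networks with $N$ BSs.*

*Proof:* Take $N$ classes with losses
$$g_{ii}=a_i^2\ \ (1\le i\le N),\qquad g_{i,i-1}=1\ \ (2\le i\le N),\qquad g_{1N}=G,$$
and let all other losses be $\kappa$. The hypotheses give $a_j^2\le a_j\pi_j<\kappa$ for all $j\le N$. For large $T$, give class $i$ the load $1-r_i$, where
$$r_i=\frac{a_i}{\sqrt{T^2-T\pi_{i-1}}}.$$
Let $\mathbf x$ assign class $i$ to BS $i$. All $O(\cdot)$ terms in this proof refer to $T\to\infty$.

By (3), $\bar c_{ii}=a_i^2/r_i^2=T^2-T\pi_{i-1}$. Since $1/r_j=T/a_j+O(1)$,
$$\bar c_{ij}=\bar c_{jj}+\frac{g_{ij}-a_j^2}{r_j}=T^2+T\left(\frac{g_{ij}}{a_j}-\pi_j\right)+O(1).$$
So $\mathbf x$ is a strict NE under marginal tolls for large $T$, provided that
$$g_{ij}>a_j(\pi_j-\pi_{i-1})\quad\text{for all } i\ne j .$$
If $j=i-1$, the right side is zero. If $(i,j)=(1,N)$, the condition is $G>\pi_N$. In all other cases $g_{ij}=\kappa>a_j\pi_j$. By Proposition 3.1, $\mathbf x$ is a NE under $P$. Its cost and its total spare capacity are
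$$C(\mathbf x)=T\pi_N+O(1),\qquad R:=\sum_jr_j=\frac{\pi_N}{T}+O(T^{-2}).$$

Now assign class $i$ to BS $i-1$ for $i\ge2$, and class $1$ to BS $N$. Next, redistribute the spare capacity by Kleinrock's square root rule [12]: each BS $j\le n$ receives $R/(n+\sqrt G)$, and BS $N$ receives $R\sqrt G/(n+\sqrt G)$. This requires moving a total load of at most $R$. The resulting profile therefore has $A_j=1+O(1/T)$ for $j\le n$, and $A_N=G+O(1/T)$. Hence
$$C^*\le\big(1+O(1/T)\big)\frac{(n+\sqrt G)^2}{R}.$$
Letting $T\to\infty$ proves the lemma. ∎

**Example 3.1.** Take two BSs, $a_1=10$ and $\kappa=101$, a spread of about 20 dB. The losses are $g_{11}=100$, $g_{12}=12$ and $g_{21}=g_{22}=1$. Since $(11/(1+\sqrt{12}))^2>6$, every weakly enforcing distributed mechanism has, near saturation, a NE that uses more than six times the minimum power.

**Proposition 3.2.** *Every distributed mechanism $P$ that weakly enforces optimality satisfies*
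$$\mathrm{PoA}_P(\kappa)\ge\left(\tfrac49-o(1)\right)\kappa^{2/3}\quad\text{as }\kappa\to\infty,$$
*where the $o(1)$ term does not depend on $P$.*

*Proof:* Choose $n=\lceil\kappa^{1/3}/2\rceil$ and $a_j=\sqrt{\kappa/(2j)}$ for $j\le n$. From
$$2\sqrt j-2<\sum_{i\le j}i^{-1/2}<2\sqrt j$$
we get $a_j\pi_j<\kappa$ for $j\le n$, and $\pi_N=(1+o(1))\kappa^{2/3}$. For large $\kappa$ we also have $a_j\ge1$ and $G\le\kappa$. Finally, $n+\sqrt G=(3/2+o(1))\kappa^{1/3}$. Lemma 3.1 now gives the result. ∎

## IV. The Price of Anarchy of Marginal Tolls

We now show that the networks of Section III are asymptotically the worst for marginal tolls. As is usual for such bounds (Roughgarden [13]), we add up one inequality per BS. To reach the exponent $2/3$, we first apply a suitable convex function to the mobiles' perceived costs.

### A. Properties of Equilibria

Fix a network, a NE $\mathbf x$ under marginal tolls, and a system optimal profile $\mathbf x^*$. Starred quantities refer to $\mathbf x^*$ and unstarred ones to $\mathbf x$. Define
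$$u_l=\min_j\bar c_{lj},\qquad U=\max_lu_l,\qquad V=\sqrt U\ge1 .$$
The equilibrium condition says that
$$u_l-\lambda_j\le g_{lj}/r_j,\quad\text{with equality if }x_{lj}>0. \tag{6}$$
Both profiles carry the same class loads, so every function $\psi$ satisfies
$$\sum_{l,j}x_{lj}\psi(u_l)=\sum_{l,j}x^*_{lj}\psi(u_l). \tag{7}$$

**Lemma 4.1.** *For every BS $j$,*
$$0<r_j(U-\lambda_j)\le\kappa,\qquad 1/V\le r_j\le\sqrt\kappa/V. \tag{8}$$
*Moreover, if $\psi$ is convex on $[0,U]$ with finite right derivative $\psi'$ on $[0,U)$, then*
$$\sum_lx_{lj}\psi(u_l)\ge\psi(\lambda_j)+r_j\big(\lambda_j\psi'(\lambda_j)-\psi(\lambda_j)\big). \tag{9}$$

*Proof:* By (6) and $A_j\le\kappa m_j$, we have $U\le\kappa/r_j+\lambda_j\le\kappa/r_j^2$. If BS $j$ is in use, then (6) and $A_j\ge m_j$ give $U\ge1/r_j+\lambda_j\ge1/r_j^2$. If it is not in use, then $\lambda_j=0$ and $r_j=1$, and the same inequalities hold. This proves (8).

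For (9), bound $\psi$ below by its tangent at $\lambda_j$. Then use $\sum_lx_{lj}=1-r_j$ and $\sum_lx_{lj}(u_l-\lambda_j)=A_j/r_j=r_j\lambda_j$. ∎

### B. Small Perceived Costs

**Lemma 4.2.** $C(\mathbf x)\le\big(1+(2+\ln U)V\big)\,C^*$.

*Proof:* Let $\psi(u)=u$ for $u\le1$ and $\psi(u)=u+u\ln u$ for $u\ge1$. This function is convex and increasing, and its slope on $[0,U]$ is at most $2+\ln U$. By (6) and (8),
$$\psi(u_l)\le\psi(\lambda_j)+(2+\ln U)Vg_{lj}\quad\text{for all } l,j.$$
Insert this on the right side of (7), and (9) on the left side. Since $\sum_jA_j^*\le C^*$, we get
$$\sum_j\Big[r_j\big(\lambda_j\psi'(\lambda_j)-\psi(\lambda_j)\big)+r_j^*\psi(\lambda_j)\Big]\le(2+\ln U)V\,C^*.$$
If $\lambda_j\ge1$, the bracket is at least $r_j\lambda_j$. If $\lambda_j<1$, it equals $r_j^*\lambda_j$, which is at least $r_j\lambda_j-m_j^*$. By (1), the left side is thus at least $C(\mathbf x)-W$. Finally, $W\le C^*$ by (2). ∎

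**Remark 4.1.** Suppose that the average load $W/N$ is at most a fixed $\rho<1$. Then some $r_j\ge1-\rho$, so $V\le\sqrt\kappa/(1-\rho)$ by (8). Lemma 4.2 then gives $C(\mathbf x)/C^*=O(\sqrt\kappa\ln\kappa)$. Thus the networks used for Proposition 3.2 must be near saturation.

### C. The Sharp Bound

Define
$$\theta=\tfrac23\kappa^{1/3},\qquad D=\frac{\kappa}{2\theta}=\tfrac{27}{16}\theta^2 .$$
The following lemma supplies the convex function that we need. It is proved in the Appendix.

**Lemma 4.3.** *There is a nonnegative $C^1$ function $f$ on $[0,V]$ such that $\psi(u)=f(\sqrt u)^2$ is convex and $C^1$ on $[0,U]$, and such that for all $0\le t\le s\le V$:*

1. $t^2+f(t)^2-tf(t)f'(t)\le f(t)\,(V^2-t^2)/D$;
2. $t\,(f(s)-f(t))^2\le\theta^2(s^2-t^2)$;
3. $0\le f'(t)\le\max\{2,\,3\theta/\sqrt V\}$.

**Proposition 4.1.** *The price of anarchy of marginal tolls is $(4/9+o(1))\kappa^{2/3}$ as $\kappa\to\infty$.*

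*Proof:* The lower bound is a special case of Proposition 3.2.

For the upper bound, put $\epsilon=\kappa^{-1/12}$ and assume that $\epsilon\le1/2$. If $V\le\kappa^{7/12}$, Lemma 4.2 gives $C(\mathbf x)/C^*=O(\kappa^{7/12}\ln\kappa)=o(\kappa^{2/3})$. So assume that $V>\kappa^{7/12}$.

Take $f$ and $\psi$ from Lemma 4.3. By (8), $r_j\le\epsilon$ for all $j$. Together with (2) and property 3, this gives
$$A_j\ge1-\epsilon,\qquad N\le2\epsilon\,C^*,\qquad f'\le3\epsilon^3\theta . \tag{10}$$
Write $t_j=\sqrt{\lambda_j}=\sqrt{A_j}/r_j$ and $f_j=f(t_j)$. We bound the contribution of BS $j$ to each side of (7).

*1) The equilibrium side.* We have $\lambda_j\psi'(\lambda_j)=t_jf_jf'(t_j)$. Applying (9), property 1 and (8) in turn,
$$\begin{aligned}\sum_lx_{lj}\psi(u_l)-r_j\lambda_j&\ge f_j^2-r_j\big(t_j^2+f_j^2-t_jf_jf'(t_j)\big)\\&\ge f_j^2-f_j\,r_j(U-\lambda_j)/D\\&\ge f_j^2-2\theta f_j=(f_j-\theta)^2-\theta^2 .\end{aligned} \tag{11}$$

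*2) The optimal side.* We claim that every class $l$ satisfies
$$f(\sqrt{u_l})\le(f_j-\theta)+(1+3\epsilon)\theta\sqrt{g_{lj}} . \tag{12}$$
Put $s=\sqrt{u_l}$ and $g=g_{lj}\ge1$. If $s\le t_j$, then (12) holds because $f$ is nondecreasing. Otherwise (6) gives
$$s^2-t_j^2\le g\,t_j/\sqrt{A_j},$$
and there are two cases.

- Suppose $g\le\epsilon^{-2}$. Then $s-t_j\le g/(2\sqrt{A_j})\le g$. By (10), $f(s)-f_j\le3\epsilon\theta$, which implies (12).
- Suppose $g>\epsilon^{-2}$. Property 2 gives $f(s)-f_j\le\theta\sqrt g\,(1-\epsilon)^{-1/4}\le(1+\epsilon)\theta\sqrt g$. Since $\theta\le\epsilon\theta\sqrt g$, this again implies (12).

If $m_j^*>0$, then $(p+q)^2\le p^2/m_j^*+q^2/r_j^*$ for all real $p$ and $q$, because $m_j^*+r_j^*=1$. The left side of (12) is nonnegative, so we may square (12) and apply this inequality. Multiplying by $x_{lj}^*$ and summing over $l$ yields
$$\sum_lx^*_{lj}\psi(u_l)\le(f_j-\theta)^2+(1+3\epsilon)^2\theta^2\,\frac{A_j^*}{r_j^*}. \tag{13}$$
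This bound also holds, trivially, if $m_j^*=0$.

Now sum (11) and (13) over $j$ and use (7). The terms $(f_j-\theta)^2$ cancel, and (10) gives
$$C(\mathbf x)\le(1+3\epsilon)^2\theta^2C^*+N\theta^2\le\big((1+3\epsilon)^2+2\epsilon\big)\,\tfrac49\kappa^{2/3}\,C^* . \qquad ∎$$

By Propositions 3.2 and 4.1, the tolls of [1] have asymptotically the smallest price of anarchy among distributed mechanisms that weakly enforce optimality.

## V. Two Comparisons

### A. No Tolls

With several classes, the untolled game is much worse than the single class bound $(1+\sqrt\kappa)/2$ of [1] suggests. Marginal tolls lower its exponent from $1$ to $2/3$.

**Proposition 5.1.** *The mechanism $P_j=g_j/r_j$ satisfies $(1+\kappa)^2/(4\kappa)\le\mathrm{PoA}_P(\kappa)\le\kappa$.*

*Proof:* Some BS has $r_j\ge1-W/N$. At a NE, every class therefore uses power at most $\kappa/(1-W/N)$ per unit load. The upper bound follows from (2).

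For the lower bound, take two BSs and two classes, with $g_{11}=g_{22}=1$ and $g_{12}=g_{21}=\kappa$. Let $w_1=1-\eta$ and $w_2=1-\kappa\eta$. Assigning class $i$ to BS $i$ is a NE of cost $(1+1/\kappa)/\eta+O(1)$ as $\eta\to0$. Moving load $(\kappa-1)\eta/2$ to BS 2 gives the cost $4/((1+\kappa)\eta)+O(1)$. Let $\eta\to0$. ∎

### B. Giving Up Weak Enforcement

The hypothesis of weak enforcement in Proposition 3.2 cannot be dropped. To see this, we replace $C$ by a convex underestimator, of a kind that is standard for fractional terms in global optimization (Zamora & Grossmann [14], Tawarmalani & Sahinidis [15]). Put $B_j=\sum_l\sqrt{g_{lj}}\,x_{lj}$, and let BS $j$ broadcast the single number $B_j/r_j$.

**Proposition 5.2.** *The distributed mechanism $P_j=(\sqrt{g_j}+B_j/r_j)^2$ has a NE in every network, and*
$$\mathrm{PoA}_P(\kappa)\le K:=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

*Proof:* The function $\Phi(\mathbf x)=\sum_j(A_j+B_j^2/r_j)$ is convex, and $\partial\Phi/\partial x_{lj}=(\sqrt{g_{lj}}+B_j/r_j)^2$. So the NEs are exactly the minimizers of $\Phi$.

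Note that $C=\sum_j(A_j+A_jm_j/r_j)$. The Cauchy–Schwarz inequality gives $B_j^2\le A_jm_j$. From $(\sqrt{g_{lj}}-1)(\sqrt\kappa-\sqrt{g_{lj}})\ge0$ we get $A_j+\sqrt\kappa\,m_j\le(1+\sqrt\kappa)B_j$. The AM–GM inequality then gives Kantorovich's bound $A_jm_j\le KB_j^2$.

Hence $\Phi\le C\le K\Phi$. It follows that $\Phi$ attains its minimum, and that every minimizer satisfies $C(\mathbf x)\le K\Phi(\mathbf x)\le K\Phi(\mathbf x^*)\le KC^*$. ∎

For the spread in Example 3.1, this guarantee is $K<3.04$.

## VI. Conclusion

For a multiclass continuum of mobiles with gain spread $\kappa$, marginal tolls have price of anarchy $(4/9+o(1))\kappa^{2/3}$. No distributed mechanism in the sense of Definition 2.1 improves the exponent or the constant while keeping an optimum among the equilibria of every network. Giving up that guarantee improves the worst case by a factor of order at least $\kappa^{1/6}$.

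Our lower bound uses exact optimality and general gain matrices. We leave open what happens if the best equilibrium is only required to be nearly optimal, or if the gains must come from a planar path loss model.

## Appendix: Proof of Lemma 4.3

Recall that $\theta^2=\frac{16}{27}D$.

### A. The Case $V\le D$

Take $f(t)=\sqrt{2D}\,t^{3/2}/V$. Then $\psi$ is a positive multiple of $u^{3/2}$, which is convex and $C^1$. We have $f'(t)^2=9Dt/(2V^2)\le9\theta^2/V$, which gives property 3.

For property 1, put $z=Dt/V^2$. Since $tff'=\frac32f^2$, the left side equals $t^2(1-z)$. This is nonpositive if $t=0$ or $z\ge1$. Otherwise the right side equals $t^2\sqrt{2/z}\,(1-t^2/V^2)$. This is at least $t^2(1-z)$, because $z<1$ and $t^2/V^2\le t/V\le z$.

For property 2, the Cauchy–Schwarz inequality and $t(s-t)\le V^2/4$ give
$$t\,(f(s)-f(t))^2\le t(s-t)\int_t^sf'(v)^2\,dv\le\frac{V^2}{4}\cdot\frac{9D}{4V^2}(s^2-t^2)=\frac{9D}{16}(s^2-t^2).$$
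It remains to note that $9/16<16/27$.

### B. The Case $V>D$

Put $t_0=V-D$ and $[v]^+=\max(v,0)$, and take
$$f(t)=t_0+\frac{([t-t_0]^+)^2}{D}.$$
Then $0\le f'\le2$, which gives property 3. For $t>0$,
$$\psi'(t^2)=\frac{f(t)f'(t)}{t}=\frac{2f(t)}{D}\left[1-\frac{t_0}{t}\right]^+ .$$
This is continuous, nondecreasing and zero near $t=0$. So $\psi$ is convex and $C^1$.

For property 1, first let $t\ge t_0$. Put $z=V-t$ and $q=1-z/D$. Then $f=t_0+Dq^2$, $f'=2q$ and $t-f=qz$. Using $f\ge Dq^2$,
$$t^2+f^2-tff'=q^2z^2+\frac{2tfz}{D}\le\frac{f\,(z^2+2tz)}{D}=\frac{f\,(V^2-t^2)}{D}.$$
On $[0,t_0]$, the left side of property 1 increases with $t$ and the right side decreases. So the inequality at $t_0$ implies it on this whole interval.

For property 2, put $z=s-t$. Since $f$ is convex, $f(s)-f(t)\le f(V)-f(V-z)$. This last difference equals $z(2-z/D)$ if $z\le D$, and equals $D$ if $z\ge D$. The maximum of $v(2-v)^2$ on $[0,1]$ is $32/27$. In both cases, therefore,
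$$(f(s)-f(t))^2\le\tfrac{32}{27}Dz=2\theta^2z .$$
Multiplying by $t$ and using $2tz\le s^2-t^2$ completes the proof. ∎

## References

[1] C. Singh, A. Kumar, and R. Sundaresan, "Combined base station association and power control in multi-channel cellular networks," arXiv:1112.1892, 2011.

[2] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[3] S. V. Hanly, "An algorithm for combined cell-site selection and power control to maximize cellular spread spectrum capacity," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[4] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[5] S. C. Dafermos, "Toll patterns for multiclass-user transportation networks," *Transportation Science*, vol. 7, no. 3, 1973.

[6] L. Engelson and P. O. Lindberg, "Congestion pricing of road networks with users having different time values," in *Mathematical and Computational Models for Congestion Charging*. Springer, 2006.

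[7] T. Bodas, A. Ganesh, and D. Manjunath, "Pigouvian tolls and welfare optimality with parallel servers and heterogeneous customers," *J. Indian Inst. Sci.*, vol. 101, no. 3, pp. 431–442, 2021.

[8] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

[9] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," arXiv:1911.09806, 2019.

[10] V. Ramaswamy, D. Paccagnan, and J. R. Marden, "Multiagent maximum coverage problems: The tradeoff between anarchy and stability," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[11] P. N. Brown and J. R. Marden, "Can taxes improve congestion on all networks?" arXiv:1911.10181, 2019.

[12] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, 1964.

[13] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, no. 2, 2003.

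[14] J. M. Zamora and I. E. Grossmann, "A branch and contract algorithm for problems with concave univariate, bilinear and linear fractional terms," *J. Global Optim.*, vol. 14, 1999.

[15] M. Tawarmalani and N. V. Sahinidis, "Semidefinite relaxations of fractional programs via novel convexification techniques," *J. Global Optim.*, vol. 20, 2001.
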